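# The Price of Impossible Runs: Knowledge after One Unbounded Broadcast Is as Hard as Arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Halpern, van der Meyden, and Pucella model an agent's inability to decrypt by distinguishing strings from message terms and letting the encryption function vary between runs. We ask how hard it then is to determine what agents know. We consider a single broadcast, of unbounded size, built from two nonces by pairing and deterministic symmetric encryption. All injective encryption functions are possible, and receivers know how their own keys encrypt. Formulas use only Boolean connectives, knowledge, and extraction of ground terms. With three keys, satisfiability is undecidable even without nested knowledge. With five keys, satisfiability at knowledge depth $d\ge1$ is $\Sigma^0_d$-complete, and model checking is equivalent to true arithmetic. With a larger fixed set of keys, this equivalence holds even if the atoms say only who can extract one secret nonce. It follows that model checking BAN formulas with conjunction is not arithmetical. The corresponding problems are decidable if, as in the semantics of Abadi and Tuttle, agents cannot compare ciphertexts that they cannot decrypt.

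## 1 Introduction

Ever since BAN logic [4], semantic accounts of authentication have had to say what an agent learns from a message it cannot decrypt. Abadi and Tuttle [2] replace every such message by the same meaningless token. Halpern, van der Meyden, and Pucella [8] (HMP below) let the agent receive a string, and make it uncertain about which term the string represents. The uncertainty comes from "impossible" runs, in which encryption is a different function. This removes unwanted knowledge while keeping the ordinary possible-worlds semantics, and HMP suggest that it opens the way to model checking BAN specifications.

In this paper, we ask what the impossible runs cost. Suppose that it is commonly known who holds which keys, and that one message is broadcast. Can we compute what the receivers know? Can we tell whether some message would produce a given state of knowledge? We put no bound on the size of the message, but the setting is otherwise minimal. Encryption is symmetric and deterministic, there are finitely many keys and two nonces, and formulas contain no quantifiers, temporal operators, probabilities, or common knowledge.

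Both answers are negative. With three keys, it is undecidable whether some message satisfies a formula without nested knowledge (Theorem 5). With five keys, each level of nesting adds exactly one level of the arithmetical hierarchy (Theorem 7).

To see where the power comes from, suppose that Alice holds the key $g$ but not the key $k$, and that Eve holds no keys. Let $c=\{n\}_k$, and consider

$$K_{\rm Alice}\big(\mathsf{extract}_{\rm Eve}(\{c\}_g)\Rightarrow \mathsf{extract}_{\rm Eve}(\{(c,c)\}_g)\big).$$

This appears to concern one ciphertext. But for all Alice knows, any ciphertext that she cannot decrypt might be $c$. She knows the implication only if it holds with *every* such ciphertext in place of $c$. Her ignorance has turned a ground implication into a universally quantified rule, and two agents with different keys have enough rules to run a Turing machine.

One might blame formulas that name undecryptable terms. We show that forbidding them does not help. For a suitable fixed set of keys, all of arithmetic can be expressed by statements about who knows who knows … who can extract a single secret (Theorem 11). As a consequence, there is a fixed BAN formula, using conjunction, whose truth after a given broadcast is undecidable under the HMP translation (Corollary 12).

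The cause is that an agent can notice when two undecryptable strings are equal. If we take this ability away, or take away the impossible runs, our problems become decidable at every depth (Proposition 13).

## 2 A Logic for Broadcasts

### 2.1 Syntax

Fix a finite set $\mathcal K$ of symmetric keys and two nonces $n$ and $s$. There is one receiver for each set $S\subseteq\mathcal K$. It holds exactly the keys in $S$, and we call it $S$. (Receivers not mentioned in a formula can be deleted without affecting its truth.) Messages and formulas form the following fragment of the HMP language:

$$u ::= n \mid s \mid (u_1,u_2)\mid \{u\}_k, \qquad\qquad \varphi ::= \mathsf{ext}_S(u)\mid\neg\varphi\mid\varphi_1\wedge\varphi_2\mid K_S\varphi .$$

Here $\mathsf{ext}$ is short for $\mathsf{extract}$. We write $M$ for the set of messages and $\Diamond_S$ for $\neg K_S\neg$, and we drop set braces in subscripts. The *depth* of a formula is its nesting depth of knowledge operators.

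A message $\{u\}_k$ is a *$k$-ciphertext*. Tuples are nested pairs. For a finite set $Z$ of messages, $\mathit{list}(Z)$ is the tuple consisting of $n$ followed by the members of $Z$. The *numerals* are $\bar 0=n$ and $\overline{i+1}=(n,\bar i)$. A *filler* is a ciphertext $\{\bar i\}_k$.

### 2.2 Semantics

We take a countable set of strings, freely generated under pairing by the strings that represent themselves (keys, nonces, plaintexts, names, and formulas) and by infinitely many *cipher strings*. A *cipher* is an injection $E$ from pairs (string, key) to cipher strings. It determines an injective encoding $[\cdot]_E$ of messages that fixes nonces, commutes with pairing, and satisfies $[\{u\}_k]_E=E([u]_E,k)$.

The *broadcast system* has a run $r(t,E)$ for every message $t$ and cipher $E$. In round 1, a sender who holds all keys and nonces sends $[t]_E$, and every receiver gets it. Nothing else happens. The initial state of receiver $S$ consists of its keys and the functions $E(\cdot,k)$ for $k\in S$. This meets HMP's requirement that agents know the results of the encryptions and decryptions they can perform.

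Knowledge is truth at all points where the agent has the same local state. Extraction has HMP's Dolev-Yao interpretation: $\mathsf{ext}_S(u)$ holds if $[u]_E$ can be obtained from the received string, the keys in $S$, names, and formulas by pairing, projection, encryption, and decryption. We evaluate formulas at time 1.

It is convenient to describe this semantics without strings. Let $\mathit{Vis}_S(t)$ be the least set that contains $t$ and is closed under taking components of pairs and opening ciphertexts with keys in $S$. Let $D_S(t)$ be its closure under pairing and encryption with keys in $S$. The members of $\mathit{Vis}_\emptyset(t)$ are *exposed*. Let $O_S$ be the set of ciphertexts whose outermost key is not in $S$. The *$S$-frontier* of $t$ is $\mathit{Vis}_S(t)\cap O_S$.

The set $M$ is freely generated from $\{n,s\}\cup O_S$ by pairing and encryption with keys in $S$. So each permutation of $O_S$ extends uniquely to a bijection $\pi$ of $M$ that fixes the nonces and commutes with these operations. We call $\pi$ an *$S$-renaming*, and write $t\approx_S\pi t$.

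The message $\pi t$ depends only on the values of $\pi$ on the $S$-frontier of $t$, and any injection of this frontier into $O_S$ extends to a renaming. Induction on $t$ gives, for every $R\subseteq\mathcal K$,

$$\mathit{Vis}_R(\pi t)=\pi\mathit{Vis}_{R\cap S}(t)\ \cup\bigcup_{f\in \mathit{Vis}_{R\cap S}(t)\cap O_S}\mathit{Vis}_R(\pi f).\tag{1}$$

In particular,

$$\mathit{Vis}_R(\pi t)=\pi \mathit{Vis}_R(t)\quad\text{and}\quad D_R(\pi t)=\pi D_R(t)\qquad\text{if }R\subseteq S.\tag{2}$$

**Proposition 1.** *The truth of a formula at $(r(t,E),1)$ does not depend on $E$. Writing it as $t\models\varphi$, we have $t\models\mathsf{ext}_S(u)$ iff $u\in D_S(t)$, and $t\models K_S\varphi$ iff $t'\models\varphi$ for all $t'\approx_S t$.*

*Proof.* Let $G$ be the closure, under pairing and $E(\cdot,k)$ for $k\in S$, of the set consisting of $[\mathit{Vis}_S(t)]_E$, the keys in $S$, names, and formulas. The receiver can generate every member of $G$. Since pairing is free and $E$ is injective, $G$ contains no other keys and is closed under projection and decryption. Thus $G$ is exactly what the receiver can generate. By induction on $u$, we have $[u]_E\in G$ iff $u\in D_S(t)$.

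It remains to show that, for each $E$, we have $t\approx_S t'$ iff $[t]_E=[t']_{E'}$ for some cipher $E'$ agreeing with $E$ on the keys in $S$. The proposition then follows by induction on formulas.

Suppose that $E'$ is such a cipher and $[u]_E=[u']_{E'}$. Then one of the following holds: $u$ and $u'$ are the same nonce; they are pairs whose corresponding components have equal encodings; they are encryptions under the same key in $S$ of messages with equal encodings; or both lie in $O_S$. Descending through $t$ and $t'$ together, we find that they agree outside their frontier positions. Two such positions hold the same term in $t$ iff they hold the same string, iff they hold the same term in $t'$. Hence $t\approx_S t'$.

Conversely, let $t'=\pi t$ and put $\eta(u)=[\pi^{-1}u]_E$. Define $E'(\eta(u),k)=\eta(\{u\}_k)$ for $u\in M$ and $k\notin S$, and let $E'$ agree with $E$ elsewhere. This only permutes the values of $E$ on $[M]_E\times(\mathcal K\setminus S)$, so $E'$ is a cipher. By induction, $[u]_{E'}=\eta(u)$ for all $u$. In particular, $[t']_{E'}=[t]_E$. ∎

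Note that if $u$ is a nonce or lies in $O_S$, then $\mathsf{ext}_S(u)$ just says that $u\in\mathit{Vis}_S(t)$.

*Model checking* asks whether $t\models\varphi$, given $t$ and $\varphi$. *Satisfiability* asks whether $t\models\varphi$ for some $t$, so it is dual to validity at time 1 in the broadcast system. Hardness and equivalence always refer to computable many-one reductions.

**Proposition 2.** *Formulas of depth $0$ define effectively regular tree languages, and model checking is decidable at depth $1$. At depth $d\ge1$, model checking is in $\Delta^0_d$ and satisfiability is in $\Sigma^0_d$, uniformly in $d$.*

*Proof.* For fixed $u$, a bottom-up automaton recognizes $\{t:u\in \mathit{Vis}_S(t)\}$ by remembering which subterm of $u$, if any, it has just read, and whether $u$ is visible so far. The atom $\mathsf{ext}_S(u)$ is a Boolean combination of such conditions on the subterms of $u$.

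To decide $t\models\Diamond_S\psi$ with $\psi$ of depth 0, take a complete deterministic automaton for $\psi$. Its state on $\pi t$ is determined by its states on $\pi f$, for $f$ in the frontier. An assignment of states to the frontier is realized by an injection iff no state is used more often than there are members of $O_S$ reaching it. These numbers are cardinalities of regular tree languages, finite or infinite, and so are computable. We try all assignments.

Finally, $\approx_S$ is decidable, so each further modality adds one quantifier over messages, as does satisfiability. ∎

## 3 Interpreting Arithmetic

### 3.1 Knowledge as Quantification

Let $S\ne\mathcal K$. An *$S$-matrix* $\psi(x_1,\dots,x_l)$ is a Boolean combination of equalities between variables and atoms $\mathsf{ext}_R(u)$, where $R\subseteq S$ and $u$ is built from nonces and variables by pairing and encryption with keys in $S$. Given an assignment $\rho$ of messages to the variables, we obtain a formula $\psi\rho$ by substituting and replacing equalities by their truth values. Choose distinct $c_1,\dots,c_l\in O_S$, and define the abbreviation

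$$\forall_S\,\vec x\;\psi\ :=\ K_S\bigwedge_{\rho:\ \vec x\to\{n,c_1,\dots,c_l\}}\psi\rho .$$

This is a formula of our language, of depth 1.

**Lemma 3.** *$t\models\forall_S\vec x\,\psi$ iff $t\models\psi\rho$ for every assignment $\rho$ with values in $O_S\cup\{n\}$.*

*Proof.* By (2), for an $S$-renaming $\pi$ we have $\pi t\models\psi\rho$ iff $t\models\psi(\pi^{-1}\circ\rho)$. The assignments with values in $O_S\cup\{n\}$ are exactly the maps $\pi^{-1}\circ\rho$ where $\rho$ has values in $\{n,c_1,\dots,c_l\}$. ∎

### 3.2 Computations

We present nondeterministic Turing machines as follows. A configuration $(q,j,\lambda,\mu)$ consists of a state, a parity bit, and left and right stacks. There is a single halting state $h$. Every other state $q$ is a *left* or a *right* state. A step pops a symbol $\alpha$ from the stack on that side, obtaining a blank if it is empty. It then chooses $(q',\beta)$ from a finite set $\delta(q,\alpha)$, pushes $\beta$ on the other stack, enters $q'$, and flips the parity.

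A configuration is *nonrepeating* if no computation from it visits a configuration twice. By adding a step counter, we can make the initial configurations of any machine nonrepeating.

Let $g,k_0,k_1$ be distinct keys, and identify states, bits, and tape symbols with numerals. Stacks are encoded with alternating keys:

$$\mathit{enc}_j(\varepsilon)=n,\qquad \mathit{enc}_j(\alpha\lambda)=\{(\alpha,\mathit{enc}_{1-j}(\lambda))\}_{k_j}.$$

Write $\langle q,j,x,y\rangle$ for $\{(q,j,x,y)\}_g$. The *record* of $(q,j,\lambda,\mu)$ is $\langle q,j,\mathit{enc}_j(\lambda),\mathit{enc}_{1-j}(\mu)\rangle$. A receiver who lacks only one of $k_0,k_1$ can read the top of one stack, and sees everything else on the two stacks as two opaque strings.

For $R$ disjoint from $\{g,k_0,k_1\}$, let $\mathit{Closed}_R$ be the conjunction of the following *rules*, over all $j$ and $\alpha$. For a left state $q$, we take

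$$\forall_{\mathcal K\setminus k_{1-j}}\,x,y\ \Big(\mathsf{ext}_R\langle q,j,\{(\alpha,x)\}_{k_j},y\rangle\Rightarrow\bigvee_{(q',\beta)\in\delta(q,\alpha)}\mathsf{ext}_R\langle q',1-j,x,\{(\beta,y)\}_{k_j}\rangle\Big),$$

and for a right state $q$, we take

$$\forall_{\mathcal K\setminus k_{j}}\,x,y\ \Big(\mathsf{ext}_R\langle q,j,x,\{(\alpha,y)\}_{k_{1-j}}\rangle\Rightarrow\bigvee_{(q',\beta)\in\delta(q,\alpha)}\mathsf{ext}_R\langle q',1-j,\{(\beta,x)\}_{k_{1-j}},y\rangle\Big).$$

When $\alpha$ is the blank, we also take the variant in which the popped stack is $n$ on both sides of the implication.

**Lemma 4.**

*(a) If $t\models\mathit{Closed}_R$ and $\mathit{Vis}_R(t)$ contains the record of a nonrepeating configuration $\gamma$, then it contains all the records of some halting computation from $\gamma$.*

*(b) If the $g$-ciphertexts in $\mathit{Vis}_R(t)$ are exactly the records of a halting computation, then $t\models\mathit{Closed}_R$.*

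*Proof.* The record of a nonhalting configuration matches the antecedent of a rule. For a left state the variables take values of the form $\mathit{enc}_{1-j}(\cdot)$, and for a right state they take values of the form $\mathit{enc}_j(\cdot)$. These lie in the range given by Lemma 3. Moreover, whenever a record matches an antecedent, the disjuncts name exactly the records of its successors.

For (a), we can therefore follow successors inside $\mathit{Vis}_R(t)$ until we halt. This must happen, since the set is finite and $\gamma$ is nonrepeating. For (b), a true antecedent names a nonhalting configuration of the computation, and the next configuration makes a disjunct true. ∎

**Theorem 5.** *In the broadcast system with three keys, satisfiability at depth $1$ is $\Sigma^0_1$-complete. This holds even for formulas that mention only the three receivers $\{g,k_0\}$, $\{g,k_1\}$, and $\emptyset$.*

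*Proof.* Given a machine with a nonrepeating initial configuration, let $u$ be the record of that configuration. If $\mathsf{ext}_\emptyset(u)\wedge\mathit{Closed}_\emptyset$ is satisfiable, the machine has a halting computation by Lemma 4(a). Conversely, the list of records of a halting computation satisfies the formula by Lemma 4(b). The upper bound is Proposition 2. ∎

Thus the valid depth-1 formulas of this one system have no recursively enumerable axiomatization. Nor is there a computable bound on the size of the smallest message refuting an invalid one.

### 3.3 Alternation

Fix a computable bijection between positive integers and finite sequences of natural numbers, and let $z*u$ code the sequence $z$ extended by $u$. Let $P_1(z)$ say that $z$ codes a sequence $(u_0,\dots,u_l)$ such that program $u_0$ halts on input $(u_1,\dots,u_l)$. Put

$$P_{d+1}(z)\iff\exists u\ \neg P_d(z*u).$$

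By the normal form theorem [15], $P_d$ is $\Sigma^0_d$-complete, and every sentence of arithmetic is effectively equivalent to some statement $P_d(z)$.

A configuration *represents* $z$ if its left stack contains only blanks and its right stack is $z$ ones followed by blanks. Write $\gamma[q]$ for $\gamma$ with its state changed to $q$. Fix a machine with nonhalting states $\mathit{test}$ and $\mathit{step}$ such that, whenever $\gamma$ represents $z$:

- $\gamma[\mathit{test}]$ is nonrepeating, and has a halting computation iff $P_1(z)$;
- $\gamma[\mathit{step}]$ is nonrepeating, each of its halting computations ends in a configuration representing some $z*u$, and every $u$ occurs.

We add two keys $a$ and $b$. The idea is that a receiver who lacks only $b$ knows what is stored under $a$, but considers every continuation of it under $b$ possible.

Let $S^*=\mathcal K\setminus\{k_0,k_1\}$. A *final term* is a term $\langle h,j,x,y\rangle$ with $j\in\{0,1\}$ and $x,y\in O_{S^*}\cup\{n\}$. Define

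$$\begin{aligned}
\mathit{Hidden}&:=\forall_{\mathcal K\setminus g}\,x\ \neg\mathsf{ext}_\emptyset(x),\\
\mathit{Unique}_b&:=\forall_{S^*}\,x,y,x',y'\bigwedge_{j,j'}\big(\mathsf{ext}_b\langle h,j,x,y\rangle\wedge\mathsf{ext}_b\langle h,j',x',y'\rangle\Rightarrow j=j'\wedge x=x'\wedge y=y'\big),\\
\mathit{Run}^{ab}_q&:=\mathit{Closed}_b\wedge\mathit{Unique}_b\wedge\forall_{S^*}\,x,y\bigwedge_j\big(\mathsf{ext}_a\langle h,j,x,y\rangle\Rightarrow\mathsf{ext}_b\langle q,j,x,y\rangle\big).
\end{aligned}$$

Say that $t$ *stores* a halting configuration $\gamma$ *under* $a$ if $t\models\mathit{Hidden}$, $t$ has an exposed $a$-ciphertext and an exposed $b$-ciphertext, and the record of $\gamma$ is the one and only final term in $\mathit{Vis}_a(t)$. All definitions and statements also apply with $a$ and $b$ exchanged.

**Lemma 6.** *Suppose that $t$ stores under $a$ a configuration $\gamma$ representing a number, and let $q\in\{\mathit{test},\mathit{step}\}$.*

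*(a) Every $t'\approx_{\mathcal K\setminus b}t$ stores $\gamma$ under $a$.*

*(b) If $t\models\mathit{Run}^{ab}_q$, then $t$ stores under $b$ the last configuration of a halting computation from $\gamma[q]$.*

*(c) For each halting computation from $\gamma[q]$, some $t'\approx_{\mathcal K\setminus b}t$ satisfies $\mathit{Run}^{ab}_q$ and stores its last configuration under $b$.*

*Proof.* A $(\mathcal K\setminus\{b\})$-renaming preserves the outermost symbol of every term, fixes every record, and permutes the final terms. So (a) follows from (2).

For (b), the third conjunct of $\mathit{Run}^{ab}_q$ puts the record of $\gamma[q]$ in $\mathit{Vis}_b(t)$. Lemma 4(a) supplies a halting computation, and $\mathit{Unique}_b$ excludes any other final term.

For (c), let $Z$ be the set of records of the computation. Map one exposed $b$-ciphertext to $\{\mathit{list}(Z)\}_b$, and the rest of the frontier to distinct fillers. By (1) and $\mathit{Hidden}$, the $g$-ciphertexts in $\mathit{Vis}_b(t')$ for the resulting $t'$ are exactly the members of $Z$. This gives $\mathit{Closed}_b$ by Lemma 4(b), and it gives $\mathit{Unique}_b$. The third conjunct and the remaining conditions for storing follow from (a). ∎

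**Theorem 7.** *Consider a broadcast system with at least five keys, and let $d\ge1$.*

*(a) Satisfiability at depth $d$ is $\Sigma^0_d$-complete.*

*(b) There is a formula of depth $d+1$ whose set of satisfying messages is $\Sigma^0_d$-complete.*

*Without a bound on depth, both satisfiability and model checking are equivalent to true arithmetic.*

*Proof.* Define formulas $\Psi^a_d$ of depth $d$, and symmetrically $\Psi^b_d$, by

$$\Psi^a_1=\mathit{Run}^{ab}_{\mathit{test}},\qquad \Psi^a_{d+1}=\mathit{Run}^{ab}_{\mathit{step}}\wedge\neg\Diamond_{\mathcal K\setminus a}\Psi^b_d .$$

We claim that if $t$ stores under $a$ a configuration representing $z$, then

$$t\models\Diamond_{\mathcal K\setminus b}\Psi^a_d\iff P_d(z).\tag{3}$$

For $d=1$ this is immediate from Lemma 6. The same lemma shows that each $t'\approx_{\mathcal K\setminus b}t$ satisfying $\mathit{Run}^{ab}_{\mathit{step}}$ stores a representation of some $z*u$ under $b$, and that every $u$ occurs. By the induction hypothesis with $a$ and $b$ exchanged, such a $t'$ satisfies $\Psi^a_{d+1}$ iff $\neg P_d(z*u)$. This proves (3).

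Let $w_z$ be the record of a halting configuration representing $z$. The message $(\{w_z\}_a,\{n\}_b)$ stores this configuration under $a$, so (3) gives the hardness in (b).

For (a), consider $\mathit{Hidden}\wedge\mathit{Unique}_a\wedge\mathsf{ext}_a(w_z)\wedge\Psi^a_d$. If $P_d(z)$ holds, this formula is satisfiable by (3) and Lemma 6(a). Conversely, suppose that $t$ satisfies it. Both $\mathit{Vis}_a(t)$ and $\mathit{Vis}_b(t)$ contain a record, and no record is exposed. So $t$ has exposed $a$- and $b$-ciphertexts, and therefore stores the configuration under $a$. Now (3) gives $P_d(z)$.

The reductions are uniform in $d$, and Proposition 2 gives the upper bounds. ∎

## 4 Interpreting Arithmetic with One Secret

A *secrecy formula* is one whose atoms all have the form $\mathsf{ext}_S(s)$. Such atoms cannot describe the shape of a record, so we need a different interpretation. We represent a number by the size of a set of ciphertexts.

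### 4.1 Comparing Sets

A message is *clean* if $s$ does not occur in it, that is, if it satisfies $\neg\mathsf{ext}_{\mathcal K}(s)$. Fix two keys $w,w'$. For $R$ containing neither, let $X_R(t)$ be the set of $w$- and $w'$-ciphertexts in $\mathit{Vis}_R(t)$.

**Lemma 8.** *On clean messages, each of the conditions $X_R\ne\emptyset$, $\ |X_R|\ge2$, and $X_R\subseteq X_{R'}\cup X_{R''}$ is expressed by a secrecy formula.*

*Proof.* Let $\mathit{hit}^w_R:=\Diamond_{\mathcal K\setminus w}\mathsf{ext}_{R\cup\{w\}}(s)$. If $s\notin \mathit{Vis}_R(t)$, this holds at $t$ iff $\mathit{Vis}_R(t)$ contains a $w$-ciphertext. Indeed, such a ciphertext can be renamed to $\{s\}_w$. If there is none, then every $(\mathcal K\setminus\{w\})$-renaming satisfies $\mathit{Vis}_{R\cup\{w\}}(\pi t)=\pi\mathit{Vis}_R(t)$, and this set does not contain $s$.

Now let $t$ be clean and $S=\mathcal K\setminus\{w,w'\}$. By (2), every $S$-renaming satisfies $X_R(\pi t)=\pi X_R(t)$ and $s\notin\mathit{Vis}_R(\pi t)$. A renaming can assign the outermost keys $w,w'$ to the frontier arbitrarily. So the three conditions are expressed by

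$$\Diamond_S\mathit{hit}^w_R,\qquad \Diamond_S(\mathit{hit}^w_R\wedge\mathit{hit}^{w'}_R),\qquad K_S(\mathit{hit}^w_R\Rightarrow\mathit{hit}^w_{R'}\vee\mathit{hit}^w_{R''}).\qquad∎$$

We use the lemma for two pairs of keys. Ciphertexts under $v$ or $v'$ are *tickets*, and those under $e$ or $e'$ are *envelopes*. We write $\mathit{Tk}_R$ and $\mathit{En}_R$ for the corresponding sets $X_R$. From now on, we treat Boolean combinations of the conditions in Lemma 8, such as inclusion, equality, and being a singleton, as formulas.

### 4.2 Multiplication

By the Davis-Putnam-Robinson-Matiyasevich theorem [9], every recursively enumerable relation on positive integers is a projection of the positive solution set of a polynomial equation. Such an equation can be broken into sums and products of variables. The equation $x\cdot x=x$ defines 1, and Robinson's identity [14]

$$x+y=z\iff(xz+1)(yz+1)=z^2(xy+1)+1$$

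reduces sums to products and successors. So we need only equations $x_1x_2=x_3$ and $y=x+o$, where $o$ is a variable that occurs in no other equation and is required to equal 1.

Fix such systems $\mathit{Test}^a$ and $\mathit{Step}^{ab}$, defining $P_1(a)$ and $\exists u\,(b=a*u)$. Let $\mathit{Test}^b$ and $\mathit{Step}^{ba}$ be their mirror images. By making copies through multiplication by 1, we may assume that $a$ and $b$ occur only in products.

The keys of our system are $v,v',e,e',\ell_1,\ell_2,\ell_3$, together with the following *register keys*: one for each variable of the four systems, named after the variable; one *table key* for each product equation; and one further key $m$. The value of a variable $x$ in $t$ is $|\mathit{Tk}_x(t)|$. Let $\mathit{Ready}$ be the secrecy formula stating that:

- (R1) the message is clean, and $\mathit{Tk}_{\ell_1,\ell_2,\ell_3}=\mathit{En}_{\ell_1,\ell_2,\ell_3}=\emptyset$;
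- (R2) $\mathit{Tk}_k\ne\emptyset$ for every register key $k$;
- (R3) $\mathit{Tk}_a\cup\mathit{Tk}_b\subseteq\mathit{Tk}_k$ whenever $k$ is $m$ or a table key, and $\mathit{En}_p\subseteq\mathit{En}_m$ for every table key $p$.

Suppose that $t\models\mathit{Ready}$, and let $k$ be a register key. By (R1), no ticket or envelope is exposed. So each member of $\mathit{Tk}_k(t)\cup\mathit{En}_k(t)$ is a proper subterm of an exposed $k$-ciphertext. By (R2), there is such a ciphertext. Let $\sigma_k$ be one of maximum size. Then

$$\text{no member of }\mathit{Tk}_k(t)\cup\mathit{En}_k(t)\text{ has }\sigma_k\text{ as a subterm.}\tag{4}$$

This will let us replace $\sigma_k$ by a ciphertext built from the images of those members without circularity.

A *table* for finite sets $Z_1,Z_2,Z_3$ of tickets is a set of the form

$$\Big\{\ \big\{(\{u_1\}_{\ell_1},\{u_2\}_{\ell_2},\{\theta(u_1,u_2)\}_{\ell_3})\big\}_e\ :\ u_1\in Z_1,\ u_2\in Z_2\Big\},$$

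where $\theta:Z_1\times Z_2\to Z_3$ is a bijection.

Consider an equation $x_1x_2=x_3$ with table key $p$. Abbreviate

$$P=\mathit{En}_p,\qquad Z_i=\mathit{Tk}_{x_i},\qquad N_i=\mathit{En}_{m,\ell_i},\qquad U_i=\mathit{Tk}_{m,\ell_i,e}.$$

Intuitively, a receiver who lacks $m$ must consider all subsets $N_i$ of $P$, and $U_i$ is the set of $i$th coordinates of $N_i$. Let

$$\mathit{Mult}_p:=K_{\mathcal K\setminus m}\Big(\text{clean}\wedge\bigwedge_{i=1}^3\big(N_i\subseteq P\wedge \mathit{Tk}_{m,\ell_i}=\emptyset\big)\ \Rightarrow\ \text{(M1)}\wedge\dots\wedge\text{(M4)}\Big),$$

where the conditions are:

- (M1) for each $i$, if $|N_i|=1$, then $|U_i|=1$ and $U_i\subseteq Z_i$;
- (M2) if $|N_3|\ge2$, then $|U_3|\ge2$; and if $N_3=P$, then $Z_3\subseteq U_3$;
- (M3) if $N_1=N_2$ and $|N_1|\ge2$, then $|U_1|\ge2$ or $|U_2|\ge2$;
- (M4) if $P\subseteq N_1\cup N_2$, then $Z_1\subseteq U_1$ or $Z_2\subseteq U_2$.

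**Lemma 9.**

*(a) If $P(t)$ is a table for $Z_1(t),Z_2(t),Z_3(t)$, then $t\models\mathit{Mult}_p$.*

*(b) If $t\models\mathit{Ready}\wedge\mathit{Mult}_p$, then $|Z_1(t)|\cdot|Z_2(t)|=|Z_3(t)|$.*

*Proof.* A $(\mathcal K\setminus\{m\})$-renaming $\pi$ preserves outermost symbols. By (2), $P(\pi t)=\pi P(t)$ and $Z_i(\pi t)=\pi Z_i(t)$.

(a) The set $P(\pi t)$ is a table for the sets $Z_i(\pi t)$. Suppose that $\pi t$ satisfies the antecedent. Since $\mathit{Tk}_{m,\ell_i}$ is empty, every ticket in $U_i$ is reached through an envelope in $N_i$. So $U_i$ is the set of $i$th coordinates of the members of $N_i$, and (M1)–(M3) follow. If there were $u_1\in Z_1\setminus U_1$ and $u_2\in Z_2\setminus U_2$, the table entry for $(u_1,u_2)$ would lie in neither $N_1$ nor $N_2$. This gives (M4).

(b) For $c\in P(t)$, let $f_i(c)=\mathit{Tk}_{\ell_i,e}(c)$. Take any $A_1,A_2,A_3\subseteq P(t)$. Let $\pi$ send the members of the $(\mathcal K\setminus\{m\})$-frontier other than $\sigma_m$ to distinct fillers. By (R3) and (4), this already determines $\pi$ on $P(t)$. So we may put

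$$\pi\sigma_m=\big\{(\{\mathit{list}(\pi A_1)\}_{\ell_1},\{\mathit{list}(\pi A_2)\}_{\ell_2},\{\mathit{list}(\pi A_3)\}_{\ell_3})\big\}_m .$$

This is not a filler, so we have an injection on the frontier. The message $\pi t$ is clean.

By (R1), $\mathit{Vis}_{\ell_i,e}(t)=\mathit{Vis}_{\ell_i}(t)$, and this set contains no tickets or envelopes. The fillers under $m$ contain none either. Applying (1) to $t$ and to each $c\in A_i$, we get

$$N_i(\pi t)=\pi A_i,\qquad \mathit{Tk}_{m,\ell_i}(\pi t)=\emptyset,\qquad U_i(\pi t)=\pi\bigcup_{c\in A_i}f_i(c).$$

Thus $\pi t$ satisfies the antecedent. Since $\pi$ is a bijection, (M1)–(M4) hold of $P(t)$ and $Z_i(t)$, with $A_i$ in place of $N_i$ and $\bigcup_{c\in A_i}f_i(c)$ in place of $U_i$. This is so for every choice of the $A_i$.

By (M1), each $f_i$ can be regarded as a function $P(t)\to Z_i(t)$. By (M2), $f_3$ is bijective. By (M3), $(f_1,f_2)$ is injective. If it missed a pair $(u_1,u_2)\in Z_1(t)\times Z_2(t)$, the sets $A_i=\{c:f_i(c)\ne u_i\}$ for $i=1,2$ would violate (M4). Hence $|Z_1(t)|\cdot|Z_2(t)|=|P(t)|=|Z_3(t)|$. ∎

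### 4.3 Evaluating the Interpretation

For each of our four systems $\Gamma$, let $\Gamma^T$ be the conjunction of $\mathit{Ready}$, the formulas $\mathit{Mult}_p$ for its products, and, for each of its equations $y=x+o$,

$$\mathit{Tk}_y=\mathit{Tk}_x\cup\mathit{Tk}_o\ \wedge\ |\mathit{Tk}_o|=1\ \wedge\ \mathit{Tk}_o\not\subseteq\mathit{Tk}_x .$$

Let $S_a=\{a,v,v'\}$ and $S_b=\{b,v,v'\}$. The next lemma also holds with $a$ and $b$ exchanged.

**Lemma 10.** *Suppose that $t\models\mathit{Ready}$. The assignments $x\mapsto|\mathit{Tk}_x(t')|$ to the variables of $\Gamma$, for $t'\approx_{S_a}t$ satisfying $\Gamma^T$, are exactly the positive solutions of $\Gamma$ in which $a$ has the value $|\mathit{Tk}_a(t)|$.*

*Proof.* Each such assignment is a positive solution by (R2), Lemma 9(b), and the successor conditions. An $S_a$-renaming preserves $|\mathit{Tk}_a|$ by (2), since it maps tickets to tickets and other terms to other terms.

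Conversely, let $\nu$ be such a solution, and give variables outside $\Gamma$ the value 1. For a variable $x\ne a$, let $Y_x$ consist of the tickets $\{\bar i\}_v$ for $1\le i\le\nu(x)$. The exception is the variable $o$ of an equation $y=x+o$ of $\Gamma$, for which $Y_o$ consists of $\{\overline{\nu(y)}\}_v$ alone.

Each $\sigma_k$ with $k\ne a$ lies in the $S_a$-frontier of $t$. We define $\pi$ on this frontier in three stages.

1. Send the members other than the $\sigma_k$ to distinct fillers, keeping their outermost keys.
2. For each variable $x\ne a$, put $\pi\sigma_x=\{\mathit{list}(Y_x)\}_x$. By (R3) and (4), $\pi$ is now determined on $\mathit{Tk}_a(t)$. Let $Y_a=\pi\mathit{Tk}_a(t)$. The map defined so far is injective, so it extends to a renaming, and hence $|Y_a|=\nu(a)$.
3. For each product $x_1x_2=x_3$ of $\Gamma$, with table key $p$, choose a table $Q_p$ for $Y_{x_1},Y_{x_2},Y_{x_3}$. Let $Q_p=\emptyset$ for the other table keys, and let $Q_m=\bigcup_pQ_p$. When $k$ is $m$ or a table key, put $\pi\sigma_k=\{\mathit{list}(Q_k\cup Y_a\cup Y_b)\}_k$.

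This map preserves outermost keys and no $\pi\sigma_k$ is a filler, so it is injective. Let $t'=\pi t$. By (1), (2), and (R1), the message $t'$ again satisfies (R1), and $\mathit{Tk}_x(t')=Y_x$ for every variable $x$. Likewise, $\mathit{Tk}_k(t')=Y_a\cup Y_b$ and $\mathit{En}_k(t')=Q_k$ when $k$ is $m$ or a table key. So (R2), (R3), and the successor conditions hold. The formulas $\mathit{Mult}_p$ hold by Lemma 9(a). ∎

**Theorem 11.** *There is a broadcast system with finitely many keys in which, for each $d\ge1$, some secrecy formula has a $\Sigma^0_d$-hard set of satisfying messages. Model checking secrecy formulas in this system is equivalent to true arithmetic.*

*Proof.* Define $\Theta^a_d$, and symmetrically $\Theta^b_d$, by

$$\Theta^a_1=\Diamond_{S_a}(\mathit{Test}^a)^T,\qquad \Theta^a_{d+1}=\Diamond_{S_a}\big((\mathit{Step}^{ab})^T\wedge\neg\Theta^b_d\big).$$

Every $\Gamma^T$ implies $\mathit{Ready}$. So Lemma 10 and induction on $d$ show that, if $t\models\mathit{Ready}$, then $t\models\Theta^a_d$ iff $P_d(|\mathit{Tk}_a(t)|)$.

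For $z\ge1$, let $Y$ consist of the tickets $\{\bar i\}_v$ for $1\le i\le z$. Let $t_z$ be the tuple with one component $\{\mathit{list}(Y)\}_k$ for each register key $k$. Then $t_z\models\mathit{Ready}$, so $t_z\models\Theta^a_d$ iff $P_d(z)$. The construction is uniform in $d$, and Proposition 2 gives the upper bound. ∎

### 4.4 BAN Formulas

Make the system probabilistic by putting each run in its own cell, and let every run be good. HMP's probability-1 knowledge then coincides with knowledge. Their translation reads "$S$ **believes** $F$" as $K_SF$, and "$S$ **controls** $F$" as $K_SF\Leftrightarrow F$. It reads "$S$ **sees** $s$" as $K_S\mathsf{ext}_S(s)$, which by (2) is equivalent to $\mathsf{ext}_S(s)$. We also allow conjunction, which is the comma of the original logic [4], although it is not a formula constructor in HMP's grammar. There is no negation.

**Corollary 12.** *In the system of Theorem 11, interpreted in this way, for each $d\ge1$ there is a BAN formula whose set of satisfying messages is $\Sigma^0_d$-hard. It is built from atoms "$S$ **sees** $s$" using **believes**, **controls**, and conjunction.*

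*Proof.* All the messages $t_z$ lie in one $\approx_\emptyset$-class $C$. Every $S$-renaming is an $\emptyset$-renaming, so $C$ is closed under every $\approx_S$. It suffices to show that every secrecy formula is equivalent on $C$ to a BAN formula. We use induction, and only negation needs an argument.

If $F$ holds throughout $C$, then $\neg F$ is equivalent on $C$ to "$\emptyset$ **sees** $s$", which is false there. Otherwise, $K_\emptyset F$ is false throughout $C$, so "$\emptyset$ **controls** $F$" is equivalent there to $\neg F$. We do not need to decide which case applies, since the formula is fixed for each $d$. ∎

## 5 Subtleties in the Model

Our constructions use two features of the semantics: receivers do not know what an undecryptable string represents, but they do know when two such strings are equal. Both are necessary. Following Abadi and Tuttle [2], let $\mathit{hide}_S(t)$ be the result of replacing every maximal subterm of $t$ that lies in $O_S$ by a single constant.

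**Proposition 13.** *Suppose that we either fix a single cipher for all runs, or replace $t\approx_St'$ by $\mathit{hide}_S(t)=\mathit{hide}_S(t')$. Then every formula defines an effectively regular tree language, so model checking and satisfiability are decidable.*

*Proof.* With a single cipher, the received string determines $t$. So $K_S\varphi$ is equivalent to $\varphi$, and Proposition 2 applies.

In the second case, if $\varphi$ defines $L$, then $\Diamond_S\varphi$ defines $\mathit{hide}_S^{-1}(\mathit{hide}_S(L))$. The map $\mathit{hide}_S$ is a linear tree homomorphism. Regular tree languages are effectively closed under Boolean operations, images under linear homomorphisms, and inverse images under homomorphisms [7]. ∎

We placed the functions $E(\cdot,k)$ in the initial states, so our system does not meet the "no additional prior information" hypothesis of HMP's soundness theorem, which we do not use. Some such information must be recorded once all ciphers are allowed, since otherwise an agent would not know the results of its own encryptions. The exact amount does not matter. In the proof of Proposition 1, the descent uses only entries that the receiver meets while decrypting, and the converse supplies agreement on all entries for its keys.

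The absence of a size bound does matter. If the protocol permits only finitely many messages, model checking is a finite problem. Theorem 5 shows that, for general specifications, such a restriction cannot be justified by a computable small-counterexample bound.

## 6 Related Work

The closest work is that of Cohen and Dam. They use permutations of messages to avoid logical omniscience, relate them to static equivalence, and axiomatize a first-order logic using an $\omega$-rule [6]. Our renamings follow their idea, and the invariance behind Lemma 3 is the principle underlying their semantics. Our contribution is to determine what this principle costs in a ground language. They also prove decidability for a propositional BAN-like logic [5]. That result concerns validity over a class of message-passing systems, whereas ours concern truth in one system.

Pucella [12] points out that the single-token semantics ignores an agent's ability to recognize a ciphertext. Theorem 7 and Proposition 13 show that this ability separates a decidable problem from true arithmetic.

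Many related problems are decidable. Deducibility and static equivalence are decidable in polynomial time for a large class of equational theories [1], and insecurity for a bounded number of sessions is NP-complete [16]. There are decidability results for epistemic logics of protocols [3, 17], and for Dolev-Yao hyperproperties with bounded sessions [13]. These use different languages and protocol models. Our lower bounds rest on combining knowledge with atoms about what *other* agents can extract from a message of unrestricted shape.

The earlier undecidability results that we know of use ingredients absent here. Minami [11] obtains undecidability for an epistemic logic from equational theories with undecidable static equivalence, while our relations $\approx_S$ are decidable. Van der Meyden and Patra [10] use probability and time. Venkataraman [18] shows that the first-order theory of term algebras with the subterm relation is undecidable. One would therefore expect difficulty from HMP's quantifiers and their relation $\sqsubseteq$, but we use neither.

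## 7 Conclusion

We have determined the complexity of knowledge in the simplest unrestricted message-passing system with run-dependent encryption. With five keys and one broadcast, knowledge depth matches the arithmetical hierarchy level by level. With more keys, statements about a single secret already express all of arithmetic. Making agents uncertain about encryption limits what they know, but it makes their knowledge much harder for an analyst to compute.

We have not tried to minimize the number of keys in Theorem 11, and we do not know whether two keys suffice for undecidability. Nor do we know whether Corollary 12 holds without conjunction. It would be useful to identify infinite message formats for which model checking remains decidable.
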